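# Dimension Ceilings for Koopman-Based Stabilization under Energy-Bounded Process Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based control reduces projection error by enlarging the dictionary. This paper asks how far the enlargement can go when an $n$-dimensional plant is subject to a process disturbance $\|\bar d\|^2\le\delta$, treated by a worst-case energy bound. We study the indirect design of Lin et al., and their direct design when the energy bound has a fixed relative slack. Suppose $n\ge2$, states are sampled uniformly from a convex set, and inputs follow the unit-vector design or are random and centered. Consider dictionaries with bounded boundary concentration and polynomially bounded gradient ratio. In the large-sample limit, feasibility forces the number of observables to be $\mathcal O(\delta^{-n/2})$, and an exactly invariant dictionary attains this order. For $n\ge3$, beyond the same order the model set contains a member with an unstabilizable linearization. If the zero-input data instead come from $J$ densely sampled trajectories, the feasibility ceiling has order $J\delta^{-1/2}$, up to a logarithm.

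## 1 Introduction

### 1.1 Koopman Operator and the Size of the Dictionary

The Koopman approach replaces a control-affine plant by a bilinear model for $N$ observables, usually fitted by extended dynamic mode decomposition (EDMD). Its approximation theory favors large $N$: the projection error is reduced by adding observables, and the estimation error by adding data [2], [3]. Given bounds on these errors, stabilizing controllers can be computed from linear matrix inequalities (LMIs) [4] or sum-of-squares programs [5], [6].

### 1.2 Koopman Operator and Disturbed Data

Lin et al. [1] add a third uncertainty, a bounded process disturbance in the data. They give a direct and an indirect LMI, each of which stabilizes a matrix ellipsoid of lifted models. The disturbance reaches the lifted model through the gradient of the dictionary. The choice that reduces one uncertainty therefore amplifies another.

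Existing limitation results leave this interaction open in two respects.

- Structural obstructions for lifted models concern exact representations [7], [8] or quadratic control Lyapunov functions for homogeneous bilinear models [9]. They do not relate the admissible $N$ to a disturbance level.
- Hardness results for learning to stabilize [10], [11] rely on specially constructed linear plants of growing dimension. Here the plant is fixed, and the designer may choose the additional states as favorably as possible.

### 1.3 Motivations and Contributions

These observations lead to a question that, to our knowledge, has not been asked: *how many observables can a robust Koopman design carry at a given disturbance level?* The contributions are as follows. For the direct design, they require the slack condition in Proposition 1.

- For finite data, feasibility forces all but a controlled number of observables to be damped in open loop, at a rate proportional to their gradient (Theorem 1). A two-sided version holds if each model is merely stabilizable on its own (Theorem 2).
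- For uniform sampling of a convex set in the large-sample limit, we obtain explicit ceilings on $N$ (Theorem 3). For $n\ge2$, under two regularity conditions on the dictionary, feasibility gives $N=\mathcal O(\delta^{-n/2})$. For monomials on a cube, the degree is $\mathcal O(\delta^{-1/2}\ln(1/\delta))$ (Corollary 1).
- For densely sampled zero-input trajectories, the ceiling is linear in the number of trajectories, and its exponent does not involve $n$ (Theorem 4).
- An explicit plant attains the exponent $n/2$, and attains the trajectory feasibility bound up to its logarithm (Theorem 5).

Section 2 collects the tools. Section 3 treats finite data, and Section 4 derives the ceilings. Section 5 discusses their scope, Section 6 gives the examples, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\eta\|_S^2=\eta^*S\eta$, and $\mathrm i=\sqrt{-1}$. The pseudo-inverse of $A$ is $A^\dagger$, and the complexification of a real subspace $\mathcal S$ is $\mathcal S_{\mathbb C}$. The mean of a function over $\mathbb X$ is $\langle\varphi\rangle$, and $\|\varphi\|_2^2=\langle\|\varphi\|^2\rangle$.

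## 2 Mathematical Preliminaries

### 2.1 The Lifted System and Its Stability Certificate

Consider
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i+\bar d,\qquad \|\bar d\|^2\le\delta, \tag{1}$$
with $f,g_i$ continuously differentiable and $f(0)=0$. The state and input range over compact sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ containing the origin.

A dictionary is a $C^1$ map $\Psi:\mathbb X\to\mathbb R^N$, $N\ge2$, with linearly independent components. The lifted state $z=\Psi(x)$ satisfies
$$\dot z=Az+B_0u+\sum_{i=1}^m u_iB_iz+r+\nabla\Psi(x)\bar d ,$$
where $r$ is the approximation error.

For $\|r\|\le c_1\|z\|+c_2\|u\|$, the feedback $u=L^\top P^{-1}z$ is certified in [1, Proposition 1] on $\{z^\top P^{-1}z\le c\}$ by
$$\begin{aligned}&AP+PA^\top+B_0L^\top+LB_0^\top+\nu\sum_{i=1}^m B_iPB_i^\top\\&\quad+\nu^{-1}cLL^\top+\tau^{-1}(\alpha c_1^2P^2+\beta c_2^2LL^\top)+\tau I\prec0,\end{aligned} \tag{2}$$
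where $P\succ0$, the scalars are positive, and $1/\alpha+1/\beta=1$.

### 2.2 Three Lemmas

**Lemma 1** (Petersen's lemma, see [12]). *Let $H=H^\top$, $X$ and $Y$ be real matrices. Then $H+X\Gamma Y+(X\Gamma Y)^\top\prec0$ for all real $\Gamma$ with $\|\Gamma\|\le1$ if and only if $H+\mu XX^\top+\mu^{-1}Y^\top Y\prec0$ for some $\mu>0$.*

The next statement is the strict Kalman–Yakubovich–Popov lemma [13] for $\dot\eta=-\eta+w$, written in the variable $y=w-\eta$.

**Lemma 2.** *Let $\mathcal M$ be a real quadratic form on $\mathbb R^N\times\mathbb R^N$, extended to a Hermitian form. Suppose $\mathcal M(\eta,\mathrm i\omega\eta)<0$ and $\mathcal M(0,\eta)<0$ for all $\omega\in\mathbb R$ and $0\ne\eta\in\mathbb C^N$. Then there is a real $P=P^\top$ with $\mathcal M(\eta,y)+2y^\top P\eta<0$ for all real $(\eta,y)\ne0$.*

The last lemma is a form of the classical Weyl counting bound.

**Lemma 3.** *Let $\mathbb X$ be a convex body of diameter $D$. If $C^1$ functions $\varphi_1,\dots,\varphi_{N'}$ are orthonormal and $\sum_j\|\nabla\varphi_j\|_2\le N'\Omega$, then $N'\le2(1+\sqrt nD\Omega)^n$.*

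**Proof.** Put $q=\lfloor1+\sqrt nD\Omega\rfloor$. A cubic grid cuts $\mathbb X$ into at most $q^n$ convex cells of diameter at most $\sqrt nD/q$. Let $\Pi$ be the orthogonal projection onto functions that are constant on each cell.

The Poincaré constant of a convex set is at most its diameter divided by $\pi$ [14]. Together with Bessel's inequality, this gives
$$N'-q^n\le\sum_j\|\varphi_j-\Pi\varphi_j\|_2^2\le\sum_j\|\varphi_j-\Pi\varphi_j\|_2\le\frac{\sqrt nD}{\pi q}N'\Omega\le\frac{N'}2.\qquad\square$$

## 3 Direct and Indirect Designs with Finite Data

### 3.1 Problem Formulation

The data are triples $(x_j,u_j,\dot x_j)$ generated by (1). Let $Z_0,U_0,V_0,Z_1$ have columns $z_j=\Psi(x_j)$, $u_j$, $u_j\otimes z_j$ and $\nabla\Psi(x_j)\dot x_j$, respectively.

**Assumption 1.** The matrix $W_0=[Z_0^\top\ U_0^\top\ V_0^\top]^\top$ has full row rank.

Write $\Theta=[A\ B_0\ B_1\cdots B_m]$. The EDMD estimate is $\hat\Theta=Z_1W_0^\dagger$, with residual $E=Z_1-\hat\Theta W_0$. Define
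$$\mathcal C(\mathbf Q)=\{\Theta:(\Theta-\hat\Theta)W_0W_0^\top(\Theta-\hat\Theta)^\top\preceq\mathbf Q\}.$$

In [1], the matrix $D_0$ with columns $\nabla\Psi(x_j)\bar d_j$ is assumed to satisfy $D_0D_0^\top\preceq\Delta\Delta^\top$. The two designs then use the following sets.

- The direct design uses all $\Theta$ for which $Z_1-\Theta W_0$ satisfies this bound. Since $EW_0^\top=0$, this set is $\mathcal C(\Delta\Delta^\top-EE^\top)$.
- The indirect design uses all matrices $\hat\Theta-D_0W_0^\dagger$ with $D_0D_0^\top\preceq\Delta\Delta^\top$. This set is $\mathcal C(\Delta\Delta^\top)$.

Theorems 1 and 2 of [1], stated for $m=1$, establish (2) for every member of the respective set with common variables. (In the latter theorem we read $\rho=\lambda_{\min}(W_0W_0^\top)$, as its proof requires.)

**Definition 1.** The set $\mathcal C(\mathbf Q)$ is *certifiable* if there are $P\succ0$ and $L$ such that $AP+PA^\top+B_0L^\top+LB_0^\top\prec0$ for all its members. It is *memberwise stabilizable* if the pair $(A,B_0)$ of each member is stabilizable.

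Feasibility of either LMI implies certifiability, which implies memberwise stabilizability. Conversely, by compactness, a certifiable set satisfies (2) with common variables when $c,c_1,c_2$ are small enough.

Remove the bilinear regressors by setting $\tilde Z_0=Z_0(I-V_0^\dagger V_0)$. Let $\mathcal I$ be a set of indices containing those of all nonzero columns of $\tilde Z_0$, and put
$$M=\tilde Z_0\tilde Z_0^\top,\qquad G=Z_1\tilde Z_0^\top,\qquad S=\sum_{j\in\mathcal I}\nabla\Psi(x_j)\nabla\Psi(x_j)^\top .$$
Assumption 1 gives $M\succ0$.

In the *unit-vector design* of [1], [4], all inputs belong to $\{0,e_1,\dots,e_m\}$. Then $\tilde Z_0$ keeps the zero-input columns of $Z_0$ and annihilates the others, and we take $\mathcal I$ to be the zero-input samples. For $\varphi=\eta^\top\Psi$, the three quadratic forms are then the sums of $\varphi^2$, $\varphi\dot\varphi$ and $\|\nabla\varphi\|^2$ over $\mathcal I$.

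**Assumption 2.** There are $0<\varepsilon\le v$ such that $\mathbf Q\succeq\varepsilon^2S$ and $\|\dot x_j\|\le v$ for $j\in\mathcal I$.

The condition on $\mathbf Q$ comes from the validity of the energy bound.

**Proposition 1.** *The bound $D_0D_0^\top\preceq\Delta\Delta^\top$ holds for all sequences with $\|\bar d_j\|^2\le\delta$ if and only if*
$$\Delta\Delta^\top\succeq\delta\sum_j\nabla\Psi(x_j)\nabla\Psi(x_j)^\top. \tag{3}$$
*In that case $\mathbf Q\succeq\delta S$ for the indirect design. For the direct design, $\mathbf Q\succeq\theta\delta S$ whenever the bound has relative slack $\theta>0$, meaning $EE^\top\preceq(1-\theta)\Delta\Delta^\top$.*

**Proof.** For $\varphi=\eta^\top\Psi$ we have $\|D_0^\top\eta\|^2=\sum_j(\nabla\varphi(x_j)\cdot\bar d_j)^2$. Its maximum over admissible sequences is $\delta\sum_j\|\nabla\varphi(x_j)\|^2$. This proves the equivalence, and the other claims follow from the formulas for $\mathbf Q$. $\square$

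Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $M^{-1}S$. Define the *gradient ratio* $\chi$ and the number $\ell$ by
$$\chi=\sqrt{\lambda_N/\lambda_2},\qquad \ell=\frac v\varepsilon\ln\frac{16v^2\chi}{\varepsilon^2}\ \ge\ \ln 16 . \tag{4}$$
If $\lambda_2=0$, we set $\ell=\infty$, and the theorems below are empty.

An invertible linear change of $\Psi$ acts on the models by similarity and on $M,G,S,\mathbf Q$ by congruence. We may therefore assume $M=I$ in the proofs of this section.

**Lemma 4.** *Under Assumptions 1 and 2 with $M=I$:*

*(a) $GG^\top\preceq v^2S$.*

*(b) $\hat A^\top\eta=G^\top\eta$ for all $\eta\in\mathcal K:=\ker\hat B_0^\top$.*

*(c) For each real $\Gamma$ with $\|\Gamma\|\le1$, some member of $\mathcal C(\mathbf Q)$ has $(A,B_0)=(\hat A+\varepsilon S^{1/2}\Gamma,\hat B_0)$.*

**Proof.** The rows of $\tilde Z_0$ are orthonormal and supported on $\mathcal I$. Hence $\|G^\top\eta\|^2\le\sum_{j\in\mathcal I}(\eta^\top\nabla\Psi(x_j)\dot x_j)^2\le v^2\|\eta\|_S^2$, which is (a).

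Let $F=[I\ \ 0\ \ {-Z_0V_0^\dagger}]$, so that $FW_0=\tilde Z_0$. Then $E\tilde Z_0^\top=0$, $V_0\tilde Z_0^\top=0$ and $Z_0\tilde Z_0^\top=I$. It follows that $G=\hat A+\hat B_0U_0\tilde Z_0^\top$, which gives (b).

For (c), take $\Theta=\hat\Theta+\varepsilon S^{1/2}\Gamma F$. It belongs to $\mathcal C(\mathbf Q)$ because $\varepsilon^2S^{1/2}\Gamma\Gamma^\top S^{1/2}\preceq\mathbf Q$. $\square$

### 3.2 Main Results for Finite Data

The following proposition, proved in Appendix A, is the central step. It turns a Riccati inequality into a statement that no longer involves the matrix $P$.

**Proposition 2.** *Let $GG^\top\preceq v^2S$, $0<\sigma\le v$, $a>0$, $\chi\ge1$ and $P=P^\top$. Let $\mathcal S\subset\mathbb R^N$ have codimension at most $k$. Suppose every unit vector $\eta\in\mathcal S$ satisfies $a\le\|\eta\|_S\le\chi a$ and*
$$2\eta^\top GP\eta+\|P\eta\|^2+\sigma^2\|\eta\|_S^2<0. \tag{5}$$
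*Then $\mathcal S$ contains at least*
$$N-k\Big(4+\frac{6v}\sigma\ln\frac{4v^2\chi}{\sigma^2}\Big)$$
*orthonormal vectors with $|\eta^\top G\eta|>\frac\sigma2\|\eta\|_S$. If $P\succ0$, they also satisfy $\eta^\top G\eta<0$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal C(\mathbf Q)$ be certifiable. Then every subspace $\mathcal N\subset\mathbb R^N$ of codimension $k$ contains at least $N-R_1(k)$ vectors that are $M$-orthonormal and satisfy*
$$-\eta^\top G\eta>\frac\varepsilon2\|\eta\|_S\ge\frac\varepsilon2\sqrt{\lambda_2},$$
*where $R_1(k)=8\ell(m+k+1)$.*

**Proof.** By Lemma 4(c) and Lemma 1, there is $\mu>0$ with
$$\hat AP+P\hat A^\top+\hat B_0L^\top+L\hat B_0^\top+\mu\varepsilon^2S+\mu^{-1}P^2\prec0 .$$
Divide by $\mu$ and rename $P/\mu$ as $P$. By Lemma 4(b), inequality (5) holds on $\mathcal K$ with $\sigma=\varepsilon$.

Let $\mathcal S_0$ consist of the vectors of $\mathcal K\cap\mathcal N$ orthogonal to a fixed eigenvector of $S$ for $\lambda_1$. Its codimension is at most $m+k+1$. Its unit vectors satisfy $a\le\|\eta\|_S\le\chi a$ with $a=\sqrt{\lambda_2}$. Apply Proposition 2 and use $4+6\ell\le8\ell$. $\square$

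Remarks 2 and 3 of [1] attribute the conservatism of the designs to quadratic Lyapunov functions. The next theorem shows that an obstruction of the same kind remains without a common Lyapunov function or a common controller.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal C(\mathbf Q)$ be memberwise stabilizable. Then every subspace $\mathcal N\subset\mathbb R^N$ of codimension $k$ contains at least $N-R_2(k)$ vectors that are $M$-orthonormal and satisfy*
$$|\eta^\top G\eta|>\frac\varepsilon4\|\eta\|_S\ge\frac\varepsilon4\sqrt{\lambda_2},$$
*where $R_2(k)=14\ell(m+k+10\ell)$.*

**Proof.** *Step 1: one frequency.* For real $\omega$, consider the Hermitian form
$$h_\omega(\eta)=\|(G^\top-\mathrm i\omega I)\eta\|^2-\varepsilon^2\|\eta\|_S^2$$
on $\mathcal K_{\mathbb C}$. We claim that it has at most one nonpositive eigenvalue.

Suppose instead that $h_\omega\le0$ on a two-dimensional subspace. Write $w=(\mathrm i\omega I-G^\top)\eta$ and $y=\varepsilon S^{1/2}\eta$. The complex quadratic form $w^\top w-y^\top y$ has a zero $\eta\ne0$ in this subspace. For this $\eta$ and all $\zeta\in\mathbb C$,
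$$\|\operatorname{Re}(\zeta w)\|^2-\|\operatorname{Re}(\zeta y)\|^2=\tfrac12|\zeta|^2h_\omega(\eta)\le0 .$$
Thus $\operatorname{Re}(\zeta y)\mapsto\operatorname{Re}(\zeta w)$ is a well-defined real linear contraction. Extend it by zero on the orthogonal complement, obtaining a real matrix $\Gamma^\top$ with $\Gamma^\top y=w$.

The model given by Lemma 4(c) then satisfies $A^\top\eta=\mathrm i\omega\eta$ and $B_0^\top\eta=0$. This contradicts stabilizability and proves the claim. Hence there is a vector $\xi_\omega$ such that $h_\omega$ is positive definite on $\{\eta\in\mathcal K_{\mathbb C}:\xi_\omega^*\eta=0\}$.

*Step 2: all frequencies.* Take $\mathcal S_0$ and $a$ as in the proof of Theorem 1. Form a grid consisting of $0$ and the numbers $\frac{\varepsilon a}2(1+\frac\varepsilon{3v})^j$, $j\ge0$, that do not exceed $\frac32v\chi a$. Since $\ln(1+\frac\varepsilon{3v})\ge\frac\varepsilon{4v}$, the grid has at most $2+4\ell$ points.

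Let $\mathcal S$ consist of the vectors of $\mathcal S_0$ orthogonal to $\operatorname{Re}\xi_\omega$ and $\operatorname{Im}\xi_\omega$ at every grid point. Its codimension is at most $m+k+5+8\ell\le m+k+10\ell$. We claim that
$$\|(G^\top-\mathrm i\omega I)\eta\|>\tfrac\varepsilon2\|\eta\|_S\qquad(\omega\in\mathbb R,\ 0\ne\eta\in\mathcal S_{\mathbb C}). \tag{6}$$

Suppose (6) fails for a unit vector $\eta$. By conjugation we may take $\omega\ge0$. Lemma 4(a) gives $\omega\le\frac32v\|\eta\|_S\le\frac32v\chi a$. The largest grid point $\omega'\le\omega$ therefore satisfies
$$\omega-\omega'\le\max\Big\{\frac{\varepsilon a}2,\frac{\varepsilon\omega}{3v}\Big\}\le\frac\varepsilon2\|\eta\|_S .$$
Hence $h_{\omega'}(\eta)\le0$, contrary to Step 1.

*Step 3: an indefinite Riccati inequality.* Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$, and put
$$\mathcal M(\eta,y)=\tfrac{\varepsilon^2}4\|\eta\|_S^2-\|G^\top\eta-y\|^2-t\|\Pi\eta\|^2 .$$
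For large $|\omega|$, the form $\mathcal M(\eta,\mathrm i\omega\eta)$ is negative definite for every $t\ge0$. On the remaining bounded frequency interval, (6) and compactness give the same conclusion for large $t$. Also $\mathcal M(0,y)=-\|y\|^2$.

Lemma 2 now supplies a symmetric $P$. Substituting $\eta\in\mathcal S$ and $y=G^\top\eta+P\eta$ yields (5) with $\sigma=\varepsilon/2$. Apply Proposition 2 and use $4+12\ell\le14\ell$. $\square$

## 4 Ceilings on the Lifting Dimension

Many orthonormal observables must have large gradients on average, so Theorems 1 and 2 demand large values of $|\eta^\top G\eta|$. A deterministic flow, however, transports observables. It produces such values only through its divergence and through the boundary of the sampled region.

### 4.1 Main Results for Scattered Samples

**Assumption 3.** The set $\mathbb X$ is a convex body of diameter $D$, and $v$ bounds the norm of the right-hand side of (1) over $\mathbb X\times\mathbb U$ and all admissible $\bar d$. The dictionary and the sequence $(\bar d_j)$ are fixed before sampling. One of the following experiments is used.

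(a) The unit-vector design, with independent uniform zero-input states. The other samples are arbitrary.

(b) Independent identically distributed pairs $(x_j,u_j)$, where $x_j$ is uniform and $u_j$ is independent of $x_j$, with zero mean and positive definite covariance. Here $\mathcal I$ contains all samples.

Put $T=|\mathcal I|$, $\bar M=\langle\Psi\Psi^\top\rangle$ and $\bar S=\langle\nabla\Psi\nabla\Psi^\top\rangle$. In this subsection, $\chi$ and $\ell$ are computed from $\bar M$ and $\bar S$. They are finite, because the Poincaré inequality gives $\lambda_2\ge\pi^2/D^2$.

Let $\kappa=\max_{\mathbb X}|\operatorname{div}f|$ and $s=|\partial\mathbb X|/|\mathbb X|$. Let $N_\partial$ be the dimension of the span of the dictionary restricted to $\partial\mathbb X$. Define the *boundary concentration*
$$\Lambda=\frac1{N|\partial\mathbb X|}\int_{\partial\mathbb X}\Psi^\top\bar M^{-1}\Psi .$$
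The integrand is the leverage function of least-squares theory [15], and its mean over $\mathbb X$ is $N$. For example, $\Lambda$ is bounded independently of $N$ if the observables are uniformly bounded and $\bar M$ is uniformly positive definite.

**Theorem 3.** *Let Assumption 3 hold and fix $\varepsilon$. Almost surely, the following is true. If, for infinitely many $T$, Assumptions 1 and 2 hold and $\mathcal C(\mathbf Q)$ is certifiable, then with $R=R_1$,*
$$N\le\max\Big\{2R(0),\ 4\Big(1+\frac{\sqrt nD(2\kappa+4vs\Lambda)}\varepsilon\Big)^n\Big\}, \tag{7}$$
$$N\le R(N_\partial)+2\Big(1+\frac{2\sqrt nD\kappa}\varepsilon\Big)^n . \tag{8}$$
*With memberwise stabilizability in place of certifiability, both bounds hold with $R=R_2$.*

**Proof.** In experiment (b), the strong law of large numbers gives $Z_0V_0^\top/T\to0$ and $V_0V_0^\top/T\to\operatorname{Cov}(u)\otimes\bar M\succ0$. Hence replacing $\tilde Z_0$ by $Z_0$ changes $M$ and $G$ by $o(T)$.

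Let $d_T$ be the mean of $\bar d_j$ over $\mathcal I$. In both experiments, the strong law for bounded independent variables now gives, almost surely,
$$M/T\to\bar M,\qquad S/T\to\bar S,\qquad G/T-\langle\nabla\Psi\,(f+d_T)\Psi^\top\rangle\to0 .$$

Fix a subspace $\mathcal N$ of codimension $k$, and apply Theorem 1 or 2 for each admissible $T$. Along a subsequence, the number of vectors is constant, the rescaled vectors $\sqrt T\eta$ converge, and $d_T\to d_\infty$. We obtain $N'\ge N-R(k)$ orthonormal functions $\varphi_j$, with coefficient vectors in $\mathcal N$, such that
$$\frac\varepsilon4\|\nabla\varphi_j\|_2\le\big|\langle\varphi_j\nabla\varphi_j\cdot(f+d_\infty)\rangle\big|\le\frac\kappa2+\frac v{2|\mathbb X|}\int_{\partial\mathbb X}\varphi_j^2 . \tag{9}$$
The second inequality is the divergence theorem applied to $\varphi_j^2(f+d_\infty)$.

For (7), take $\mathcal N=\mathbb R^N$ and suppose $N>2R(0)$, so that $N\le2N'$. Orthonormality gives $\sum_j\varphi_j^2\le\Psi^\top\bar M^{-1}\Psi$ pointwise. Summing (9) yields
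$$\frac\varepsilon4\sum_j\|\nabla\varphi_j\|_2\le\frac{\kappa N'}2+\frac{vs\Lambda N}2\le N'\Big(\frac\kappa2+vs\Lambda\Big).$$
Lemma 3 gives (7).

For (8), let $\mathcal N$ correspond to the observables vanishing on $\partial\mathbb X$, so that $k=N_\partial$. The boundary term in (9) vanishes, and Lemma 3 applies with $\Omega=2\kappa/\varepsilon$. $\square$

**Corollary 1.** *In Theorem 3, fix the plant, $\mathbb X$ and $v$, assume $n\ge2$, and let $\varepsilon\to0$.*

*(i) Suppose $\Lambda\le b$ and $\chi\le bN^b$ for a fixed $b$. Then certifiability implies $N=\mathcal O(\varepsilon^{-n})$. Memberwise stabilizability implies $N=\mathcal O(\varepsilon^{-n})$ if $n\ge3$, and $N=\mathcal O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ if $n=2$.*

*(ii) Suppose $\mathbb X=[-1,1]^n$ and $\Psi$ consists of the monomials of degrees $1,\dots,p$. Then either property implies $p=\mathcal O(\varepsilon^{-1}\ln(1/\varepsilon))$.*

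**Proof.** In (i), $\ell=\mathcal O(\varepsilon^{-1}\ln(N/\varepsilon))$. For $j=1,2$, the inequality $N\le2R_j(0)$ therefore forces $N=\mathcal O(\varepsilon^{-j}\ln^j(1/\varepsilon))$. Now use (7).

In (ii), $N$ has order $p^n$. Counting the multiples of $\prod_i(1-x_i^2)$ shows that $N_\partial=\mathcal O(p^{n-1})$. The $L^2$ Markov inequality $\|\nabla\varphi\|_2\le C_np^2\|\varphi\|_2$ gives $\chi=\mathcal O(p^2)$. By (8),
$$p^n=\mathcal O(\ell p^{n-1}+\ell^2+\varepsilon^{-n}).$$
Hence $p=\mathcal O(\ell)=\mathcal O(\varepsilon^{-1}\ln(p/\varepsilon))$, which proves the claim. $\square$

Under Proposition 1 we may take $\varepsilon=\sqrt\delta$ or $\varepsilon=\sqrt{\theta\delta}$. Part (i) is then the ceiling $\mathcal O(\delta^{-n/2})$.

### 4.2 Main Results for Trajectory Data

**Theorem 4.** *Use the unit-vector design, with zero-input samples taken at time step $h$ along $J$ fixed trajectories of (1), each of finite duration and with continuous disturbance. Suppose $\lim_{h\to0}hM\succ0$, and compute $\ell$ from the limits of $hM$ and $hS$. Let Assumptions 1 and 2 hold with fixed $\varepsilon,v$ along a sequence $h\to0$.*

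*If $\mathcal C(\mathbf Q)$ is certifiable along this sequence, then*
$$N\le8\ell(m+J+1). \tag{10}$$
*If it is memberwise stabilizable along this sequence, then $N\le14\ell(m+2J+10\ell)$.*

**Proof.** We may assume $\ell<\infty$. The Riemann sums $hG$ converge to a matrix $\bar G$, and for $\varphi=\eta^\top\Psi$,
$$\eta^\top\bar G\eta=\frac12\sum_{i=1}^J\big(\varphi(x_i^{\rm end})^2-\varphi(x_i^{\rm start})^2\big). \tag{11}$$
Let $\mathcal N$ correspond to the observables vanishing at all starting points. If (10) fails, Theorem 1 provides at least one vector in $\mathcal N$ for all small $h$. After rescaling, a limit of these vectors satisfies $-\eta^\top\bar G\eta\ge\frac\varepsilon2\sqrt{\lambda_2}>0$. This contradicts (11).

For the second bound, require vanishing at both ends of each trajectory and use Theorem 2. $\square$

**Remark 1.** For a given speed bound $v$, the lengths of the trajectories enter (10) only through $\ln\chi$. A single long trajectory cannot replace scattered samples, however well it covers the state space.

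## 5 Discussions on the Proposed Results

### 5.1 Scope of the Ceilings

Suppose a member of the model set is not stabilizable. Then $A^\top\eta=\lambda\eta$ and $B_0^\top\eta=0$ for some $\eta\ne0$ and $\operatorname{Re}\lambda\ge0$. Along solutions of that bilinear model,
$$\tfrac{d}{dt}\big(e^{-\lambda t}\eta^\top z\big)=\mathcal O(\|u\|\|z\|).$$
An estimate $\|z(t)\|+\|u(t)\|\le Ce^{-at}\|z(0)\|$, with $a>0$ and valid for all small $z(0)$, would give $|\eta^\top z(0)|=\mathcal O(\|z(0)\|^2)$. This is impossible. Beyond the ceilings with $R_2$, nonlinear, dynamic and adaptive feedback therefore all fail to achieve such an estimate on the whole model set.

The results concern the ellipsoid $\mathcal C(\mathbf Q)$, viewed as a family of systems on $\mathbb R^N$. They do not say that the plant cannot be stabilized. They do not cover certificates restricted to the manifold $z=\Psi(x)$, or smaller model sets built from sample-wise bounds. Theorem 3 also does not apply when $\varepsilon\to0$ as $T\to\infty$, as may happen for statistical confidence sets or for a direct design with vanishing slack.

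### 5.2 Comparison with Existing Works

**The obstruction is quantitative and survives exact invariance.** The structural results [7]–[9] involve no disturbance level. Theorems 3 and 4 apply even when $r\equiv0$ and the exact lifted model is stabilizable. They complement the scaling laws in [3], which concern approximation accuracy.

**The bounds hold for every plant of the form (1).** The conservatism of energy bounds was studied in [16], and the difficulty of controlling many states with few inputs is familiar from [10], [11], [17]. Here one matrix $S$ both bounds the lifted dynamics from above and bounds the uncertainty from below. This is what allows a bound for general plants and dictionaries.

**The individual tools are classical.** Lemmas 1–3 are standard, and the construction of a real perturbation in Theorem 2 follows the theory of real perturbation values [18]. The new steps are Proposition 2 and its use to connect robust stabilizability with Weyl counting.

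## 6 Examples

We show analytically that the exponents are attained. Consider
$$\dot x_1=u+\bar d_1,\qquad \dot x_i=-x_i+\bar d_i\quad(2\le i\le n) \tag{12}$$
on $\mathbb X=[-1,1]^n$, with $n\ge2$. For an integer $\gamma\ge2$ and $k\in\mathbb Z^n$, define the $C^1$ Koopman eigenfunctions
$$\phi_k(x)=\sqrt\gamma\,e^{\mathrm i\pi k_1x_1}\operatorname{sgn}(x_2)|x_2|^{\gamma(1+2\pi\mathrm ik_2)}\prod_{i\ge3}|x_i|^{2+2\pi\mathrm ik_i}.$$
The dictionary consists of $x$ and the real and imaginary parts of the selected $\phi_k$. In particular, $\Psi(0)=0$.

Take equally many samples with $u=0$ and $u=1$, the latter at independent uniform states. Let $\Delta\Delta^\top$ be twice the right-hand side of (3).

**Theorem 5.** *There are constants $a_n,C_n>0$, depending only on $n$, with the following property. Let $q\ge1$ be an integer with $q\sqrt\delta\le a_n$. In each case below, $r\equiv0$ and $\chi\le C_nN$. Almost surely, for all sufficiently large samples, the direct and indirect sets satisfy Assumptions 1 and 2 with $\varepsilon=\sqrt\delta$ and are certifiable.*

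*(i) The zero-input states are independent and uniform, and the disturbance is any admissible sequence. The indices are $1\le k_2\le q$ and $1\le k_i\le\gamma q$ for $i\ne2$. Here $N=n+2\gamma^{n-1}q^n$ and $\Lambda\le C_n\gamma$.*

*(ii) We have $n=\gamma=2$, and the indices are $1\le k_1\le q_1$ and $1\le k_2\le q$, where $1\le q_1\le q$. The zero-input data are sampled at equal time steps from $J=4q_1+4$ undisturbed trajectories of unit duration, starting at $(-1+j/(q_1+1),\pm1)$ for $0\le j\le2q_1+1$. Here $N=2+2q_1q\ge Jq/4$.*

**Proof.** Below, $C$ denotes constants depending only on $n$. Put $P=\operatorname{diag}(I_n,\gamma I)$ and $L=-e_1$.

*The exact model.* The drift multiplies $\phi_k$ by a number with real part $-(\gamma+2n-4)$, and $\partial_1\phi_k=\mathrm i\pi k_1\phi_k$. Hence there is an exact bilinear model $\Theta_*$, with $B_{0*}=e_1$ and
$$\eta^\top(A_*P+B_{0*}L^\top)\eta\le-\|P\eta\|^2. \tag{13}$$

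*Gram matrices.* For $w(t)=\sum_jw_je^{-2\pi\mathrm ijt}$ and $\frac32\le b\le5$, periodicity gives
$$e^{-5}\sum_j|w_j|^2\le\int_0^\infty e^{-bt}|w(t)|^2dt\le2\sum_j|w_j|^2. \tag{14}$$
Substitute $|x_2|=e^{-t/\gamma}$, and $|x_i|=e^{-t}$ for $i\ge3$. The Gram forms of the one-dimensional factors of $\phi_k$, and of their derivatives, become integrals of type (14) with $b\in\{2\pm1/\gamma,3,5\}$. The factors in $x_1$ are orthonormal. Differentiation multiplies the coefficients by numbers of modulus between $1$ and $C\gamma q$.

The Gram matrices of $\{\phi_{\pm k}\}$ and $\{\partial_i\phi_{\pm k}\}$ are principal submatrices of Kronecker products of these one-dimensional matrices. Each $\phi_k$ is odd in $x_2$, and both $\phi_k$ and $\nabla\phi_k$ have zero mean in $x_1$. Thus the cross terms with $1,x_1,\dots,x_n$ vanish. For uniform sampling we conclude that
$$C^{-1}I\preceq\bar M\preceq CI,\qquad C^{-1}I\preceq\bar S\preceq Cq^2P^2. \tag{15}$$
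The first bound persists when the constant function is appended to $\Psi$.

The same bounds hold for averages over the trajectories in (ii). Indeed, the functions $e^{\mathrm i\pi k_1x_1}$ with $|k_1|\le q_1$ are orthonormal on the grid of initial states, and the data are symmetric in $x_2$. Along each trajectory, the remaining factors are $e^{-4\pi\mathrm ik_2t}$ times weights bounded above and below on $[0,1]$.

The claims about $\chi$ and $\Lambda$ follow from (15) and $|\phi_k|^2\le\gamma$.

*The certificate.* A row vector $(p_1^\top,p_2,p_3^\top)$ acts on the columns of $W_0$ as $p_1^\top z$ when $u=0$, and as $(p_1+p_3)^\top z+p_2$ when $u=1$. Hence, almost surely for large $T$,
$$W_0W_0^\top\succeq C^{-1}TI,\qquad \Delta\Delta^\top\preceq C\delta Tq^2P^2 .$$
Exactness gives $EE^\top\preceq D_0D_0^\top\preceq\frac12\Delta\Delta^\top$. So $\mathbf Q\succeq\delta S$ for both designs, and both sets contain $\Theta_*$.

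Every member $\Theta$ of either set satisfies $\|W_0^\top(\Theta-\Theta_*)^\top\eta\|\le2\|\Delta^\top\eta\|$. Therefore
$$\|(\Theta-\Theta_*)^\top\eta\|\le Cq\sqrt\delta\,\|P\eta\| .$$
Since $|L^\top\eta|\le\|P\eta\|$, inequality (13) yields
$$\eta^\top(AP+B_0L^\top)\eta\le-\big(1-\sqrt2\,Cq\sqrt\delta\big)\|P\eta\|^2 .$$
This is negative for $\eta\ne0$ when $a_n$ is small enough. $\square$

**Remark 2.** Take $q=\lfloor a_n/\sqrt\delta\rfloor$ with $\delta$ small.

- With $\gamma=2$, case (i) has $N$ of order $\delta^{-n/2}$, matching Corollary 1(i).
- Letting $\gamma\to\infty$ at fixed $\delta$ shows that the dependence on $\Lambda$ in (7) cannot be removed.
- Case (ii) matches (10) up to the logarithm, in the range $J=\mathcal O(\delta^{-1/2})$.

Since $r\equiv0$, arbitrarily small $c_1,c_2$ are valid. The full inequality (2) therefore holds on both sets for some level $c>0$, which may depend on the dictionary.

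## 7 Conclusions

A worst-case energy bound on the process disturbance limits the size of the dictionaries that the direct design (with slack) and the indirect design can use. Under the sampling and regularity conditions of Corollary 1(i), the feasibility ceiling is $\mathcal O(\delta^{-n/2})$, and this exponent is optimal. For $n\ge3$, abandoning quadratic certificates does not improve it.

The constants have not been optimized, and three questions remain open: whether the dependence on $\chi$ is necessary, whether the logarithm for memberwise stabilizability at $n=2$ can be removed, and what power of $\Lambda$ between $n-1$ and $n$ is correct.

## References

[1] Y. Lin, B. Wu, N. Bai, Z. Sun, Y. Ren, C. Chen, Z. Duan. Integrating uncertainties for Koopman-based stabilization. arXiv:2508.11533, 2025.

[2] M. Korda, I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28, 2018.

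[3] A. Abuduweili, Y. Pang, F. Li, C. Liu. Scaling law of neural Koopman operators. arXiv:2602.19943, 2026.

[4] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, F. Allgöwer. Koopman-based feedback design with stability guarantees. *IEEE Trans. Automat. Control* 70, 2025.

[5] R. Strässer, J. Berberich, F. Allgöwer. Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency. arXiv:2411.03875, 2024.

[6] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, F. Allgöwer. A Koopman set-membership approach for nonlinear data-driven control with stability guarantees. arXiv:2606.01378, 2026.

[7] J. Heeg, K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

[8] M. Bartzioka, M. Khosravi. Learning control-relevant Koopman representations from input-output trajectories. arXiv:2611.26559, 2026.

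[9] S. L. N. A. Hanna, N. Hoischen, S. Hirche, A. Lederer. On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems. arXiv:2604.09267, 2026.

[10] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.

[11] X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier. On the hardness of learning to stabilize linear systems. arXiv:2311.11151, 2023.

[12] A. Bisoffi, C. De Persis, P. Tesi. Data-driven control via Petersen's lemma. *Automatica* 145, 2022.

[13] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28, 1996.

[14] L. E. Payne, H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 1960. See also M. Bebendorf, A note on the Poincaré inequality for convex domains, *Z. Anal. Anwend.* 22, 2003.

[15] A. Cohen, M. A. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

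[16] A. Bisoffi, C. De Persis, P. Tesi. Trade-offs in learning controllers from noisy data. *Systems Control Lett.* 154, 2021.

[17] F. Pasqualetti, S. Zampieri, F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.* 1, 2014.

[18] B. Bernhardsson, A. Rantzer, L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra Appl.* 270, 1998.

## Appendix A. Proof of Proposition 2

The idea is to split the spectrum of $P$ into bands on which $P$ is nearly a multiple of the identity.

For a unit vector $\eta\in\mathcal S$, inequality (5) and $\|G^\top\eta\|\le v\|\eta\|_S$ give
$$\|P\eta\|^2+\sigma^2\|\eta\|_S^2<2v\|\eta\|_S\|P\eta\| .$$
Dropping either term on the left shows that
$$p_-:=\frac{\sigma^2a}{2v}<\|P\eta\|<2v\chi a=:p_+ .$$
Consider the two spectral subspaces of $P$ belonging to eigenvalues of modulus at most $p_-$ and at least $p_+$. Each meets $\mathcal S$ only at the origin, so each has dimension at most $k$.

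Put $\vartheta=\sigma/(2v)\le\frac12$. Cover $(p_-,p_+)$ by $n_b$ consecutive intervals of the form $[p,(1+\vartheta)p)$. Since $\ln(1+\vartheta)\ge\sigma/(3v)$, we can take
$$n_b\le1+\frac{3v}\sigma\ln\frac{4v^2\chi}{\sigma^2}.$$
These intervals and their negatives divide the remaining eigenvalues into $2n_b$ bands. The corresponding spectral subspaces are mutually orthogonal and have total dimension at least $N-2k$.

Intersecting one of these subspaces with $\mathcal S$ lowers its dimension by at most $k$. Choosing an orthonormal basis of each intersection gives at least $N-k(2+2n_b)$ orthonormal vectors in $\mathcal S$, as required.

Let $\eta$ be one of these vectors, and let $p$ be the signed endpoint of smaller modulus of its band. Then $\|P\eta\|\ge|p|$ and $\|(P-pI)\eta\|\le\vartheta|p|$. By (5) and the inequality of arithmetic and geometric means,
$$\begin{aligned}0&>2p\,\eta^\top G\eta-2v\vartheta|p|\,\|\eta\|_S+2\sigma|p|\,\|\eta\|_S\\&=2p\,\eta^\top G\eta+\sigma|p|\,\|\eta\|_S .\end{aligned}$$
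Hence $-\operatorname{sgn}(p)\,\eta^\top G\eta>\frac\sigma2\|\eta\|_S$. If $P\succ0$, only bands with $p>0$ occur, which gives the last claim. $\square$
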